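\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title[Bayesian estimation of a random dispersion coefficient]{Consistent and rate-optimal non-parametric Bayesian estimation of a random dispersion coefficient from noisy observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 62G20, Secondary: 62M05}
\keywords{Dispersion coefficient; Microstructure noise; Posterior consistency; Posterior contraction rate; Stochastic volatility}

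\begin{abstract}
We determine exactly when all priors of full support on a bounded class of dispersion coefficients give a consistent posterior, and we construct one prior that attains the minimax rate adaptively, with no logarithmic factor. The positive results allow a drift, a random dispersion coefficient that depends on the driving Brownian motion, and measurement errors of unknown size.
\end{abstract}

\maketitle

\section{Introduction}

Let the process $X$ satisfy
\begin{equation}\label{sde}
dX_t=\mu_t\,dt+\sigma_0(t)\,dW_t,\quad t\in[0,1],
\end{equation}
where $W$ is a Brownian motion. We want to estimate the dispersion coefficient $\sigma_0$, and the drift $\mu$ is a nuisance. If $\mu=0$ and $\sigma_0$ is deterministic, then $X$ is a time-inhomogeneous Brownian motion. We also allow $\sigma_0$ to be random and to depend on $W$, as in stochastic volatility models with leverage. The target is then its realised path. The data are
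\[
Y_i=X_{i/n}+\eta_n\xi_i,\quad i=0,\ldots,n,
\]
where the $\xi_i$ are measurement errors and the noise level $\eta_n\ge0$ need not be known.

The statistician acts as if there were no drift, the dispersion coefficient were a deterministic function $\sigma$, and the errors were normal with variance $v$. Put $Z_i=\sqrt n(Y_i-Y_{i-1})$. Let $H(f)$ be the $n\times n$ diagonal matrix with entries $\bar f_i=n\int_{(i-1)/n}^{i/n}f$, and let $T$ be the tridiagonal matrix with $2$ on the diagonal and $-1$ next to it. With $a=nv$ and $\theta=(\sigma,a)$, the likelihood of $Z$ is proportional to
\begin{equation}\label{lik}
L_n(\theta)=(\det\Gamma_\theta)^{-1/2}\exp\left(-\tfrac12Z^\top\Gamma_\theta^{-1}Z\right),\qquad \Gamma_\theta=H(\sigma^2)+aT.
\end{equation}
Priors $\Pi$ for $\sigma$ and $\Lambda$ for $v$ lead to the posterior
\[
\Pi(\Sigma\mid Y)=\frac{\int_\Sigma\int L_n(\sigma,nv)\Lambda(dv)\Pi(d\sigma)}{\int\!\int L_n(\sigma,nv)\Lambda(dv)\Pi(d\sigma)} .
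\]

Earlier asymptotic results on this posterior concern deterministic $\sigma_0$ and exact observations, that is, $\eta_n=0$ and $\Lambda=\delta_0$. Gugushvili and Spreij (2014) proved $L_2$-consistency for priors that charge every sup-norm ball in a class of functions with values in $[\kappa,K]$ and a common Lipschitz constant. Gugushvili and Spreij (2016) obtained the rate $n^{-1/3}\log n$ on such a class. Gugushvili et al.\ (2020) allowed a drift and obtained the rate $n^{-\alpha/(2\alpha+1)}$ for H\"older exponents $\alpha\le1$, using a histogram prior tuned to $\alpha$ and $n$. Their Remark 8 suggests an extension to random $\sigma_0$ independent of $W$.

For noisy data, Gugushvili et al.\ (2018) developed a sampler based on the Gaussian likelihood. They found that it works in simulations with leverage, and left the theoretical explanation open; see also the survey by Belomestny et al.\ (2023). On the frequentist side, the Gaussian likelihood for noisy data is studied in parametric settings in Gloter and Jacod (2001) and Xiu (2010). Hoffmann et al.\ (2012) give a wavelet estimator of a random dispersion coefficient that is rate-optimal up to logarithmic factors. We know of no non-parametric posterior consistency theorem for this problem that covers either noise or leverage.

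We improve the theorem of Gugushvili and Spreij (2014) in three ways. First, we replace the Lipschitz assumption by a topological condition, which we show to be necessary except at isolated points of the class. Second, we admit drift, leverage and noise of unknown level. Third, we prove a contraction theorem for general priors, which also covers non-Gaussian noise. It yields the minimax rate $N^{-\alpha/(2\alpha+1)}$, where
\begin{equation}\label{N}
N=\frac{n}{\sqrt{1+n\eta_n^2}},
\end{equation}
for a prior that depends on none of $n$, $\eta_n$ and the smoothness $\alpha$.

Section \ref{results} states the two general theorems, and Section \ref{prior} treats the adaptive prior. Section \ref{discussion} relates the methods to earlier work. The theorems are proved in Section \ref{proofs} from six lemmas, which are collected in the Appendix.

\section{Results}\label{results}

Our parameter set carries no smoothness requirement.

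\begin{defin}
Fix $0<\kappa<K<\infty$. Let $\X$ be the set of all measurable $\sigma:[0,1]\to[\kappa,K]$, regarded as a closed subset of $L_2[0,1]$. Supports, closed sets and isolated points refer to the norm $\|\cdot\|_2$. The posterior is called consistent if $\Pi(\|\sigma-\sigma_0\|_2>\varepsilon\mid Y)\to0$ in probability for every $\varepsilon>0$.
\end{defin}

\begin{assump}\label{ass}
The following hold.
\begin{enumerate}[(a)]
\item In \eqref{sde}, $W$ is a Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. The processes $\mu$ and $\sigma_0$ are progressively measurable, $\kappa\le\sigma_0\le K$, and $\int_0^1\mu_t^2dt<\infty$ almost surely.
\item The $\xi_i$ are i.i.d.\ and independent of $\mathcal F_1$, with mean $0$ and variance $1$. For some $\gamma$ and all real $u$, $\E e^{u\xi_i}\le e^{\gamma^2u^2/2}$. The sequence $(\eta_n)$ is deterministic and bounded.
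\item The prior $\Lambda$, which may depend on $n$, satisfies $\Lambda([\eta_n^2,\eta_n^2+n^{-3/2}])\ge n^{-q}$ for some $q$ and all large $n$.
\end{enumerate}
\end{assump}

Part (c) holds for $\Lambda=\delta_{\eta_n^2}$, which corresponds to a known noise level. It also holds for a fixed exponential distribution, whatever the bounded sequence $(\eta_n)$.

\begin{defin}
Let $\Delta(\sigma,s)=\sup_{t\le1}|\int_0^t(\sigma^2-s^2)|$. An element $s$ of $\Y\subset\X$ is a point of continuity of $\Y$ if $\sigma_k\in\Y$ and $\Delta(\sigma_k,s)\to0$ imply $\|\sigma_k-s\|_2\to0$.
\end{defin}

\begin{thm}\label{cons}
Let Assumption \ref{ass} hold, with normal $\xi_i$ or with $\eta_n=0$.
\begin{enumerate}[(a)]
\item Let $\Pi$ be any prior on $\X$ whose support $\Y$ contains $\sigma_0$ almost surely. Then $\Pi(\Delta(\sigma,\sigma_0)>\varepsilon\mid Y)\to0$ in probability for every $\varepsilon>0$. If $\sigma_0$ is almost surely a point of continuity of $\Y$, the posterior is consistent.
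\item Let $\mu=0$ and $\Lambda=\delta_{\eta_n^2}$, and let $\sigma_0=s$ be a deterministic element of a closed set $\Y\subset\X$. The posterior is consistent for every prior with support $\Y$ if and only if $s$ is a point of continuity or an isolated point of $\Y$. If $s$ is neither, then $\Pi(\|\sigma-s\|_2>\varepsilon\mid Y)\to1$ in probability for some such prior and some $\varepsilon>0$.
\end{enumerate}
\end{thm}

\begin{rem}
Every point of an $L_2$-compact set is a point of continuity, because $\Delta$ is a continuous metric on it. Thus (a) contains Theorem 1 of Gugushvili and Spreij (2014). It also covers monotone functions, functions with a common bound on their variation, and Besov balls that are compact in $L_2$.

Compactness is not necessary. If $s$ takes only the values $\kappa$ and $K$, then $\int|\sigma^2-s^2|=\int(\sigma^2-s^2)h$ for a fixed function $h$ with values $\pm1$. On $\X$, convergence in $\Delta$ is weak convergence of the squares, so such an $s$ is a point of continuity of the whole of $\X$. \qed
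\end{rem}

\begin{rem}
The common Lipschitz constant cannot simply be dropped from the original theorem. Take a constant $s\in(\kappa,K)$ and $\sigma_k^2(t)=s^2+c\sin(2\pi kt)$ with $c>0$ small. In the proof of (b), take the $\tau_j$ smooth and sup-norm dense among the continuous members of $\X$. The resulting prior lives on smooth functions and charges every sup-norm ball around every continuous member of $\X$, but its posterior is inconsistent at $s$. \qed
\end{rem}

We turn to rates. For $f\in L_2[0,1]$ and non-empty $\Sigma\subset\X$, put
\begin{gather*}
\omega(f,h)^2=\sup_{0<u\le h}\int_0^{1-u}(f(t+u)-f(t))^2dt,\\
r(\Sigma)=\sup_{\sigma,\sigma'\in\Sigma}\|\sigma-\sigma'\|_2+\sup_{\sigma\in\Sigma}\omega(\sigma,1/N).
\end{gather*}
We write $\dist(s,\Sigma)$ for the $L_2$-distance from $s$ to $\Sigma$. In the next theorem the errors need not be normal, and $\Pi$ may depend on $n$.

\begin{thm}\label{rate}
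Let Assumption \ref{ass} hold. There are constants $\lambda\in(0,1)$ and $M$, depending only on $\kappa,K,\gamma,q$, with the following property. Let $N\varepsilon_n^2\ge\log n$, and let $S_n\subset\X$ be Borel sets. Suppose that for all large $n$ and every $s\in S_n$,
\begin{equation}\label{mass}
\Pi(\|\sigma-s\|_2\le\varepsilon_n)\ge e^{-N\varepsilon_n^2},\qquad \omega(s,1/N)\le\varepsilon_n,
\end{equation}
and that there are countably many Borel sets $\X_j$, of sup-norm diameter at most $\lambda$ and with $\Pi(\bigcup_j\X_j)=1$, such that
\begin{equation}\label{sum}
\sum_j\Pi(\X_j)^\lambda\exp\left(\lambda^{-1}Nr(\X_j)^2-\lambda N\dist(s,\X_j)^2\right)\le e^{N\varepsilon_n^2}.
\end{equation}
Then
\[
\PP\left(\sigma_0\in S_n,\ \Pi(\|\sigma-\sigma_0\|_2>M\varepsilon_n\mid Y)>e^{-N\varepsilon_n^2}\right)\to0 .
\]
\end{thm}

\begin{rem}
A class with a common Lipschitz constant is covered by $e^{C/\delta}$ sets of sup-norm diameter $\delta$. For priors on it, \eqref{sum} therefore holds whenever $\varepsilon_n\ge C'N^{-1/3}$. Constant $\varepsilon_n$ gives consistency under non-Gaussian noise for all priors of full support. If \eqref{mass} holds with $\varepsilon_n=C'N^{-1/3}$, we get the rate of Gugushvili and Spreij (2016) without the logarithm, and with $N$ in place of $n$. \qed
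\end{rem}

\section{Example of a prior}\label{prior}

Fix an integer $p\ge1$. Let $F_j$ be the space of functions that are polynomials of degree less than $p$ on each dyadic interval of length $2^{-j}$. Let $\varphi_{jk}$, $k\le p2^j$, be its orthonormal basis of rescaled Legendre polynomials. For a constant $C_p\ge1$,
\begin{equation}\label{leg}
\Big\|\sum_k\beta_k\varphi_{jk}\Big\|_\infty\le C_p2^{j/2}\max_k|\beta_k|.
\end{equation}
Take independent random variables $J$, $\tau$ and $\chi_{jk}$, where $\Pr(J=j)\propto\exp(-b2^j)$ for $j\ge0$, $\tau$ is uniform on $(0,1)$, and the $\chi_{jk}$ are standard Cauchy. Our prior $\Pi$ is the law of
\[
f=\tau\sum_{j=0}^J\sum_k\chi_{jk}\varphi_{jk}
\]
conditioned on the event $\{f\in\X\}$, which has positive probability. We measure smoothness through $e_j(s)=\dist(s,F_j\cap\X)$.

\begin{thm}\label{adapt}
Let Assumption \ref{ass} hold. There is $b_0$, depending only on $\kappa,K,\gamma,q,p$, such that the following holds for all $b\ge b_0$ and $\alpha>0$. If the sequence $(2^{j\alpha}e_j(\sigma_0))_j$ is bounded almost surely, or is bounded in mean square, then for every $M_n\to\infty$
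\[
\Pi\left(\|\sigma-\sigma_0\|_2>M_nN^{-\alpha/(2\alpha+1)}\mid Y\right)\to0\quad\text{in probability.}
\]
\end{thm}

The hypothesis holds if the paths of $\sigma_0$ are H\"older of order $\alpha\le p$. To see this, take piecewise Taylor polynomials and shrink them towards $(\kappa+K)/2$ until they lie in $\X$, which at most doubles the sup-norm error. It also holds if $\alpha\le 1$ and $\E(\sigma_0(t)-\sigma_0(u))^2\le C|t-u|^{2\alpha}$, as one sees by averaging over dyadic intervals. This includes $[\kappa,K]$-valued Lipschitz functions of a fractional Brownian motion of Hurst index $\alpha$, possibly correlated with $W$. For $\alpha=1/2$ it includes such functions of jump-diffusions with bounded characteristics.

\begin{proof}[Proof of Theorem \ref{adapt}]
We first check \eqref{sum}, for an arbitrary $s\in\X$. Fix $j$ and put $D=2^j$ and $F_{-1}=\emptyset$. Split $\X\cap(F_j\setminus F_{j-1})$ into cells, using a grid of cubes of side $\lambda C_p^{-1}(D\vee N)^{-1/2}$ in the coordinates $(\varphi_{jk})_k$. By \eqref{leg}, each cell has sup-norm diameter at most $\lambda$. Its squared $L_2$-diameter is at most $pD/N$. A function $\sigma\in F_j\cap\X$ has total variation at most $pKD$, so
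\begin{equation}\label{tv}
\omega(\sigma,1/N)^2\le pK^2D/N .
\end{equation}
Hence $Nr^2\le CD$ for every cell.

The sum of $\exp(-\lambda N\dist(s,\cdot)^2)$ over these cells is at most $e^{CD}$. If $D\ge N$, this holds because all coordinates are bounded by $KD^{-1/2}$, so there are at most $e^{CD}$ cells. If $D<N$, project $s$ on $F_j$ and sum over the whole grid. The sum factorises into $pD$ factors, each at most $1+2\sum_{i\ge0}\exp(-\lambda^3i^2/C_p^2)$.

Finally, $f\notin F_{j-1}$ forces $J\ge j$, so every cell has prior mass at most $C_be^{-bD}$. The left side of \eqref{sum} is thus at most $C_b^\lambda\sum_j\exp((C-\lambda b)2^j)$, where $C$ does not depend on $b$. For $b\ge b_0=(C+1)/\lambda$ this is a finite constant, and \eqref{sum} follows.

We now check \eqref{mass}. Choose $j$ so that $D=2^j$ satisfies $D\le N^{1/(2\alpha+1)}<2D$, and let
\[
S_n=\Big\{s\in\X:\sum_{i\le j}2^{i-j}2^{2i\alpha}e_i(s)^2\le L^2\Big\}.
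\]
Under either hypothesis, $\sup_n\PP(\sigma_0\notin S_n)\to0$ as $L\to\infty$. In the rest of the proof, constants may depend on $\alpha$, $L$ and $b$.

Let $s\in S_n$, and let $g_i\in F_i\cap\X$ attain $e_i(s)$. By \eqref{tv}, $\omega(s,1/N)\le2LD^{-\alpha}+C\sqrt{D/N}$. Put
\[
g=(1-D^{-\alpha})g_j+D^{-\alpha}(\kappa+K)/2 .
\]
The values of $g$ are at distance at least $D^{-\alpha}(K-\kappa)/2$ from $\kappa$ and $K$. Telescoping $g_j=g_0+\sum_{i=1}^j(g_i-g_{i-1})$ gives $g=\sum_{i\le j}\sum_k\beta_{ik}\varphi_{ik}$, where the numbers $x_i=2^{2i\alpha}\sum_k\beta_{ik}^2$ satisfy $\sum_{i\le j}2^ix_i\le CD$.

Let $u=cD^{-\alpha-1/2}$, and consider the event that $J=j$, $\tau\in[u,2u]$ and $|\chi_{ik}-\beta_{ik}/\tau|\le1$ for all $i\le j$ and all $k$. If $c$ is small, then \eqref{leg} shows that on this event $f\in\X$ and $\|f-s\|_2\le CD^{-\alpha}$. Since $\Pr(|\chi_{ik}-x|\le1)\ge c'/(1+x^2)$, minus the logarithm of its probability is at most
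\begin{align*}
CD+\sum_{i\le j}\sum_k\log\Big(1+\frac{\beta_{ik}^2}{u^2}\Big)
&\le CD+\sum_{i\le j}p2^i\log\left(1+Cx_i2^{(2\alpha+1)(j-i)}\right)\\
&\le CD+C\sum_{i\le j}2^i(1+j-i+x_i)\le CD .
\end{align*}
The first step uses concavity of the logarithm. So \eqref{mass} holds with $\varepsilon_n=CN^{-\alpha/(2\alpha+1)}$. Also $N\varepsilon_n^2\ge\log n$ eventually, because $N\ge c\sqrt n$. Apply Theorem \ref{rate}, and then let $L\to\infty$.
\end{proof}

\begin{rem}
The rate is $n^{-\alpha/(2\alpha+1)}$ for $\eta_n=O(n^{-1/2})$, and $n^{-\alpha/(4\alpha+2)}$ for a fixed positive noise level. These are the minimax rates already for deterministic $\sigma_0$; see Hoffmann (1997) and Munk and Schmidt-Hieber (2010). At any noise level, \eqref{kl} and Lemma \ref{geom}(a) below bound the Kullback--Leibler divergence in the Gaussian model by $CN\|\sigma-\sigma'\|_2^2$. The argument of Section 2.6.1 in Tsybakov (2009) therefore gives the lower bound $N^{-\alpha/(2\alpha+1)}$ over H\"older balls in the intermediate regimes too. \qed
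\end{rem}

\section{Discussion}\label{discussion}

When $\sigma_0$ is deterministic and the errors are normal, Theorem \ref{cons}(a) follows the testing argument of Schwartz (1965). Inconsistency through oscillation is familiar from Barron et al.\ (1999). Our mechanism is a different one: the likelihood sees only averages of $\sigma^2$. The use of Frobenius norms to control Gaussian likelihoods is as in Ghosal and van der Vaart (2007). Their general theory is a natural route to rates in the well-specified case, and we do not regard the removal of a logarithm in that case as the main point.

With leverage or non-Gaussian errors, \eqref{lik} is not the likelihood of the data, and likelihood ratios need not have expectation at most one. Moreover, the target is random and correlated with the innovations, so one cannot condition on it. Kleijn and van der Vaart (2006) treat misspecification through small powers of likelihood ratios, and we use that idea, but their target is deterministic. Sums of powers of prior masses, as in \eqref{sum}, go back to Walker (2004) and Zhang (2006).

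We deal with the random target in two ways. In Theorem \ref{cons} we couple the data with finitely many Gaussian experiments. In Theorem \ref{rate} we use the fact that the prior mass condition itself bounds the number of well-separated targets, so that a union bound over them costs nothing in the rate.

Several other tools are borrowed. Removing the drift by Girsanov's theorem is standard; see Gugushvili et al.\ (2020). The sine windows in the Appendix are those of Rei{\ss} (2011), and are a form of the pre-averaging of Jacod et al.\ (2009). Lemma \ref{hw} is a martingale version of the Hanson--Wright inequality (Rudelson and Vershynin, 2013), proved by the Gaussian replacement argument found in Ziemann (2025). In other models, adaptation without logarithmic loss was achieved by Gao and Zhou (2016), and heavy-tailed coefficients were used for adaptation by Agapiou and Castillo (2024).

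Like the original theorem, our results require known bounds $\kappa$ and $K$, which the conjugate histogram prior of Gugushvili et al.\ (2020) does not. In particular, they do not cover the unbounded inverse Gamma Markov chain prior of Gugushvili et al.\ (2018). We have made no attempt to find good values of $\lambda$ and $b_0$.

\section{Proofs}\label{proofs}

Here and in the Appendix, $c$ and $C$ are positive constants that depend only on $\kappa,K,\gamma,q$ and may change from line to line, and $n$ is sufficiently large.

We may assume that $\mu=0$. Indeed, set the drift to zero once $\int_0^t\mu^2$ reaches a level $L$. This changes $X$ only on an event whose probability tends to zero as $L\to\infty$. Since $\sigma_0\ge\kappa$, Novikov's condition holds, and the remaining drift is removed by an equivalent change of measure. The density is $\mathcal F_1$-measurable and does not depend on $n$. So Assumption \ref{ass}, almost sure statements, and convergence of probabilities to zero are all preserved.

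We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Put
\[
a_0=n\eta_n^2,\qquad \ell=\sqrt{1+a_0}=n/N,\qquad G_a=I+aT,\qquad G=G_{a_0},
\]
and $\theta_0=(\sigma_0,a_0)$. For a symmetric matrix $A$ define
\[
\widehat A=G^{1/2}AG^{1/2},\quad |A|_G=\|G^{-1/2}AG^{-1/2}\|_F,\quad Q(A)=Z^\top AZ-\tr(A\Gamma_{\theta_0}).
\]
Let $d(\theta,\theta')=|\Gamma_\theta-\Gamma_{\theta'}|_G$. Since $0\le T\le4I$, we have $\|G\|\le4\ell^2$ and $\|G^{-1}T\|\le4/\ell^2$.

From now on $\Lambda$ denotes the prior law of $a=nv$, so that $\Lambda([a_0,a_0+n^{-1/2}])\ge n^{-q}$. With the constant $B\ge2$ from Lemma \ref{window}, let
\[
\mathcal A=\{a\ge0:B^{-1}\le(1+a)/\ell^2\le B\},\qquad\Theta=\X\times\mathcal A .
\]
Let $\pi$ be the restriction of $\Pi\otimes\Lambda$ to $\Theta$, and let $\Pi^*(\cdot\mid Z)$ be the posterior of $\sigma$ computed from $\pi$. By Lemma \ref{window}, with probability tending to one,
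\begin{equation}\label{star}
\Pi(\Sigma\mid Y)\le2\Pi^*(\Sigma\mid Z)\quad\text{for all }\Sigma .
\end{equation}
On $\Theta$, both $G_a$ and $\Gamma_\theta$ lie between $cG$ and $CG$. Hence for $\theta,\theta'\in\Theta$, the matrix $A=\Gamma_{\theta'}^{-1}-\Gamma_\theta^{-1}=\Gamma_{\theta'}^{-1}(\Gamma_\theta-\Gamma_{\theta'})\Gamma_\theta^{-1}$ satisfies
\begin{equation}\label{inv}
\|\widehat A\|_F\le Cd(\theta,\theta'),\qquad\|\widehat A\|\le C\left(\|\sigma-\sigma'\|_\infty+|a-a'|/\ell^2\right)\le C .
\end{equation}
Finally, for a deterministic $s\in\X$ put $\theta_s=(s,a_0)$ and
\[
R_s(\theta)=\frac{L_n(\theta)}{L_n(\theta_s)},\qquad Q_\theta=\tfrac12Q(\Gamma_{\theta_s}^{-1}-\Gamma_\theta^{-1}),\qquad d_\theta=d(\theta,\theta_s).
\]
The law $\mathcal N(0,\Gamma_\theta)$ is denoted by $P_\theta$.

\begin{proof}[Proof of Theorem \ref{cons}]
(a) Fix $\varepsilon\in(0,1)$. With $C_1$ and $c_3$ from Lemmas \ref{llr} and \ref{test}, choose $\rho>0$ such that $C_1\rho^2\le c_3\varepsilon^2/4$ and $2K\rho\le\varepsilon$.

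First let $s\in\X$ be deterministic with $\Pi(\|\sigma-s\|_2<\rho)>0$. Let $Z^s$ be the data formed from $\int s\,dW$ and the given errors, so that $Z^s$ has law $P_{\theta_s}$. With $\Omega_n$ from Lemma \ref{test}, Fubini's theorem gives, for these data,
\[
\E\Big[1_{\Omega_n}(Z^s)\int_{\Delta(\sigma,s)>\varepsilon}R_s\,d\pi\Big]\le2e^{-c_3\varepsilon^2N}.
\]
So with probability tending to one the integral is at most $e^{-c_3\varepsilon^2N/2}$. Lemma \ref{llr}(b) gives $\int R_s\,d\pi\ge e^{-C_1\rho^2N}$ with probability tending to one. Therefore
\begin{equation}\label{det}
\PP\left(\Pi^*(\Delta(\sigma,s)>\varepsilon\mid Z^s)\le e^{-c_3\varepsilon^2N/4}\right)\to1 .
\end{equation}

Now let $\delta\in(0,1)$. There is an adapted step process $\widetilde\sigma$ on a deterministic grid, with finitely many possible paths, all in $\X$, such that $\E\|\widetilde\sigma-\sigma_0\|_2^2\le\delta^2$. To get it, take the usual approximation by simple processes (Karatzas and Shreve, 1991, Lemma 3.2.4) and round its values to a finite subset of $[\kappa,K]$. Let $\widetilde Z$ be the data formed from $\int\widetilde\sigma\,dW$ and the given errors. On the event $\{\widetilde\sigma=s\}$ we have $\widetilde Z=Z^s$.

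Outside an event of probability at most $\delta^2/\rho^2$, we have $\|\widetilde\sigma-\sigma_0\|_2<\rho$. In that case $\Delta(\widetilde\sigma,\sigma_0)\le\varepsilon$, and the open $\rho$-ball around $\widetilde\sigma$ has positive prior mass, since it contains $\sigma_0\in\Y$. By Lemma \ref{couple} and Markov's inequality, outside an event of probability at most $C\sqrt\delta$ we have
\[
\Pi^*(\cdot\mid Z)\le e^{2\sqrt\delta N}\Pi^*(\cdot\mid\widetilde Z).
\]
Apply \eqref{det} to each of the finitely many paths of $\widetilde\sigma$ whose $\rho$-ball has positive mass, and use \eqref{star}. This gives
\[
\Pi(\Delta(\sigma,\sigma_0)>2\varepsilon\mid Y)\le2\exp\left(-(c_3\varepsilon^2/4-2\sqrt\delta)N\right)
\]
with probability at least $1-\delta^2/\rho^2-C\sqrt\delta-o(1)$. As $\delta$ is arbitrarily small, the first claim follows.

Every subsequence has a further subsequence along which this convergence is almost sure for all rational $\varepsilon>0$. At a point of continuity, every $L_2$-ball contains the intersection of $\Y$ with a $\Delta$-ball. This proves the second claim.

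(b) Write $R_{(n)}(\sigma)=R_s(\sigma,a_0)$, which has expectation one. Points of continuity are covered by (a). If $s$ is isolated, then $\Pi(\{s\})>0$ and
\[
\E\,\Pi(0<\Delta(\sigma,s)\le\varepsilon\mid Y)\le\Pi(0<\Delta(\sigma,s)\le\varepsilon)/\Pi(\{s\}).
\]
The right side tends to zero with $\varepsilon$, so (a) again gives consistency.

Suppose that $s$ is neither. Then there are $\varepsilon>0$ and $\sigma_k\in\Y$ with $\Delta(\sigma_k,s)\to0$ and $\|\sigma_k-s\|_2>\varepsilon$. There is also a sequence $\tau_j\ne s$ that is dense in $\Y$. Let $V_n=\sum_j2^{-j}R_{(n)}(\tau_j)$. For fixed $j$, use Lemma \ref{test} with a radius smaller than $\Delta(\tau_j,s)$. The Cauchy--Schwarz inequality gives
\[
\E R_{(n)}(\tau_j)^{1/2}\le P_{\theta_s}(\Omega_n^c)^{1/2}+P_{(\tau_j,a_0)}(\Omega_n)^{1/2}\to0 .
\]
By dominated convergence, $\E V_n^{1/2}\le\sum_j2^{-j/2}\E R_{(n)}(\tau_j)^{1/2}\to0$. Put $u_n=\sup_{k\ge n}\E V_k^{1/2}$. Then $u_n\downarrow0$, and $V_n/u_n\to0$ in probability by Markov's inequality.

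For fixed $n$ we have $H(\sigma_k^2)\to H(s^2)$, so $\E|R_{(n)}(\sigma_k)-1|\to0$ as $k\to\infty$ by Scheff\'e's lemma. After passing to a subsequence of $(\sigma_k)$, we may assume that $\E|R_{(n)}(\sigma_k)-1|\le1/k$ whenever $k\ge n$. With $p_k=u_k-u_{k+1}$, it follows that $u_n^{-1}\sum_{k\ge n}p_kR_{(n)}(\sigma_k)\to1$ in mean. The prior proportional to $\sum_j2^{-j}\delta_{\tau_j}+\sum_kp_k\delta_{\sigma_k}$ has support $\Y$, and
\[
\Pi(\|\sigma-s\|_2\le\varepsilon\mid Y)\le\frac{V_n}{\sum_{k\ge n}p_kR_{(n)}(\sigma_k)}\to0
\]
in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Write $\varepsilon=\varepsilon_n$. Choose a maximal subset of $S_n$ whose points are more than $2\varepsilon$ apart. The closed $\varepsilon$-balls around these points are disjoint, so by \eqref{mass} there are at most $e^{N\varepsilon^2}$ of them. Every element of $S_n$ is within $2\varepsilon$ of one of them. By \eqref{star} and a union bound, it suffices to find $M'$ such that for each fixed $s\in S_n$,
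\begin{equation}\label{goal}
\PP\left(\|\sigma_0-s\|_2\le2\varepsilon,\ \Pi^*(\|\sigma-s\|_2>M'\varepsilon\mid Z)>e^{-2N\varepsilon^2}\right)\le2e^{-3N\varepsilon^2}.
\end{equation}
We can then take $M=M'+2$.

Lemma \ref{llr}(b) bounds the denominator of the posterior. In view of Lemma \ref{llr}(a), for the numerator we study
\[
\mathcal I(\mathcal C)=\int_{\mathcal C}\exp(Q_\theta-c_1d_\theta^2)\,\pi(d\theta).
\]
Split $\mathcal A$ into at most $n$ intervals of length at most $\ell^2/\sqrt n$. Let $\mathcal C$ be the product of a non-empty set $\{\sigma\in\X_j:\|\sigma-s\|_2>M'\varepsilon\}$ and one of these intervals. Fix $\theta'=(\sigma',a')\in\mathcal C$ and put $r=r(\X_j)$. By Lemma \ref{geom}(a), all $\theta\in\mathcal C$ satisfy
\[
d(\theta,\theta')^2\le C(Nr^2+1),\qquad d_\theta^2\ge\tfrac12d_{\theta'}^2-C(Nr^2+1).
\]
For the pair $\theta,\theta'$, the operator norm in \eqref{inv} is at most $C(\lambda+n^{-1/2})$. If $\lambda$ is small, Lemma \ref{hw} therefore gives $\E e^{Q_\theta-Q_{\theta'}}\le e^{C(Nr^2+1)}$. For small $\beta\in(0,1/2]$ it also gives $\E e^{2\beta Q_{\theta'}}\le\exp(C\beta^2d_{\theta'}^2)$. By the Cauchy--Schwarz and Jensen inequalities,
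\begin{align*}
\E\,\mathcal I(\mathcal C)^\beta
&\le e^{-\beta c_1d_{\theta'}^2/2+C(Nr^2+1)}\left(\E e^{2\beta Q_{\theta'}}\right)^{1/2}\Big(\E\int_{\mathcal C}e^{Q_\theta-Q_{\theta'}}d\pi\Big)^\beta\\
&\le\Pi(\X_j)^\beta\exp\left((C\beta^2-\beta c_1/2)d_{\theta'}^2+C(Nr^2+1)\right).
\end{align*}
Fix $\beta$ so small that the coefficient of $d_{\theta'}^2$ is at most $-\beta c_1/4$.

The function $f=\sigma'^2-s^2$ satisfies $\|f\|_2\ge2\kappa\|\sigma'-s\|_2$ and $\omega(f,1/N)\le2K(r+\varepsilon)$. Also $2\|\sigma'-s\|_2^2\ge\dist(s,\X_j)^2+M'^2\varepsilon^2$. By Lemma \ref{geom}(b) and $N\varepsilon^2\ge1$, there are constants $c_2,C_2$, independent of $\lambda$ and $M'$, such that
\[
\E\,\mathcal I(\mathcal C)^\beta\le\Pi(\X_j)^\beta\exp\left(C_2N(r^2+\varepsilon^2)-c_2N\dist(s,\X_j)^2-c_2M'^2N\varepsilon^2\right).
\]
Require in addition that $\lambda\le\min(\beta,c_2,1/C_2)$. Let $\mathcal I=\mathcal I(\{\|\sigma-s\|_2>M'\varepsilon\})$. Subadditivity of $x\mapsto x^\beta$, condition \eqref{sum} and $n\le e^{N\varepsilon^2}$ yield
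\[
\E\,\mathcal I^\beta\le\exp\left((C_2+2-c_2M'^2)N\varepsilon^2\right).
\]
Given $x>0$, Markov's inequality shows that $\PP(\mathcal I>e^{-xN\varepsilon^2})\le e^{-3N\varepsilon^2}$ for large enough $M'$. Suppose that $\|\sigma_0-s\|_2\le2\varepsilon$, and that neither this event nor the one in Lemma \ref{llr}(b) occurs. Then the posterior probability in \eqref{goal} is at most $\exp((C+C_1-x)N\varepsilon^2)$. Taking $x=C+C_1+2$ proves \eqref{goal}.
\end{proof}

\appendix
\section*{Appendix}

Assumption \ref{ass} is in force, with $\mu=0$. Write $Z=U+\nu$, where $U_i=\sqrt n(X_{i/n}-X_{(i-1)/n})$ and $\nu=\sqrt{a_0}\,\nabla\xi$. Here $\nabla$ is the $n\times(n+1)$ difference matrix, so that $\nabla\nabla^\top=T$. The eigenvalues of $T$ are $t_k=4\sin^2(k\pi/(2n+2))$, $k=1,\ldots,n$. Its orthonormal eigenvectors have entries $\sqrt{2/(n+1)}\sin(ik\pi/(n+1))$.

\begin{lemma}\label{hw}
If $A$ is deterministic and symmetric with $\|\widehat A\|\le c$, then $\E e^{Q(A)}\le\exp(C\|\widehat A\|_F^2)$. Consequently, for every deterministic symmetric $A$ and every $x>0$,
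\[
\PP(\pm Q(A)>x)\le\exp\left(-c\min\{x^2/\|\widehat A\|_F^2,\ x/\|\widehat A\|\}\right).
\]
\end{lemma}

\begin{proof}
Let $\zeta=(U_1,\ldots,U_n,\xi_0,\ldots,\xi_n)$. Use the filtration $\mathcal F_{j/n}$ for the first $n$ coordinates, and then adjoin the $\xi_i$ one at a time. Write $\E_{j-1}$ for conditional expectation given the past of $\zeta_j$. With $\bar K=K\vee\gamma$, the exponential supermartingale inequality and Assumption \ref{ass}(b) give
\begin{equation}\label{subg}
\E_{j-1}e^{u\zeta_j}\le e^{\bar K^2u^2/2},\quad u\in\mathbb R .
\end{equation}

We have $Z=S\zeta$ with $S=[I,\sqrt{a_0}\nabla]$ and $SS^\top=G$. So $F=S^\top AS$ has the same non-zero eigenvalues as $\widehat A$. Let $v_j=H(\sigma_0^2)_{jj}$ for $j\le n$, and $v_j=1$ otherwise. Let $F^\circ$ be $F$ with its diagonal set to zero. Then
\[
Q(A)=\sum_jF_{jj}(\zeta_j^2-v_j)+\zeta^\top F^\circ\zeta .
\]

By the It\^o isometry and Assumption \ref{ass}(b), $\E_{j-1}(\zeta_j^2-v_j)=0$. By \eqref{subg}, $\E_{j-1}|\zeta_j^2-v_j|^k\le C^kk!$. Hence $\E_{j-1}e^{u(\zeta_j^2-v_j)}\le e^{Cu^2}$ for $|u|\le c$. Iterating gives $\E\exp(2\sum_jF_{jj}(\zeta_j^2-v_j))\le\exp(C\|F\|_F^2)$.

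The form $\zeta^\top F^\circ\zeta$ is affine in each coordinate. Replace the coordinates, from the last to the first, by independent $\mathcal N(0,\bar K^2)$ variables $g_j$. At each step apply \eqref{subg}, conditionally on the past and on the $g$'s already inserted. This shows that no step decreases the exponential moment. If $y_k$ are the eigenvalues of $F^\circ$, we get
\[
\E e^{2\zeta^\top F^\circ\zeta}\le\E e^{2g^\top F^\circ g}=\prod_k(1-4\bar K^2y_k)^{-1/2}\le\exp(C\|F\|_F^2),
\]
because $\sum y_k=0$, $|y_k|\le2\|F\|$ and $\sum y_k^2\le\|F\|_F^2$. The Cauchy--Schwarz inequality combines the two bounds. The tail bound is Chernoff's inequality applied to multiples of $A$.
\end{proof}

Let $m=\lceil\ell\rceil+1$, so that $N/3\le n/m\le N$. For $0\le j\le n-m$ define the unit vector $w_j\in\mathbb R^n$ by $w_j(i)=\sqrt{2/m}\sin(\pi(i-j)/m)$ for $j<i<j+m$, and $w_j(i)=0$ otherwise. We have $w_j^\top Tw_j=4\sin^2(\pi/(2m))\le\pi^2/m^2$. Since $G$ is tridiagonal,
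\begin{equation}\label{w}
w_j^\top Gw_j\le1+\pi^2,\qquad w_j^\top Gw_{j'}=0\quad\text{if }|j-j'|\ge m .
\end{equation}

\begin{lemma}\label{geom}
Let $f\in L_2[0,1]$, $y\in\mathbb R$ and $A=H(f)+yT$.
\begin{enumerate}[(a)]
\item We have $(G^{-1})_{ii}\le C/\ell$ and $|A|_G^2\le C(N\|f\|_2^2+ny^2/\ell^4)$.
\item If $\|f\|_\infty\le K^2$, then $N\|f\|_2^2\le C(|A|_G^2+N\omega(f,1/N)^2+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $t_k\ge4k^2/(n+1)^2$,
\[
(G^{-1})_{ii}\le\frac2{n+1}\sum_k\frac1{1+a_0t_k}\le2\int_0^1\frac{dx}{1+4a_0x^2}\le\frac C\ell .
\]
Using $2\bar f_i\bar f_j\le\bar f_i^2+\bar f_j^2$ and $G^{-2}\le G^{-1}$, we find
\[
|H(f)|_G^2=\sum_{i,j}\bar f_i\bar f_j(G^{-1})_{ij}^2\le\sum_i\bar f_i^2(G^{-2})_{ii}\le CN\|f\|_2^2 .
\]
Finally, $|T|_G\le4\sqrt n/\ell^2$.

(b) The off-diagonal entries of $A$ give $|A|_G\ge\|A\|_F/\|G\|\ge|y|\sqrt{2n-2}/(4\ell^2)$. Hence $|yT|_G\le16|A|_G$ and $|H(f)|_G\le17|A|_G$.

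Let $j$ run over the multiples of $m$ in $[0,n-m]$. By \eqref{w}, the vectors $G^{1/2}w_j$ are orthogonal and have bounded length. Therefore
\[
\sum_j(w_j^\top H(f)w_j)^2\le C|H(f)|_G^2 .
\]
Now $w_j^\top H(f)w_j=\int fh_j$, where $h_j$ is a probability density on $I_j=[j/n,(j+m)/n]$ bounded by $2n/m$. Let $f_j$ be the mean of $f$ over $I_j$. Jensen's inequality gives $(\int fh_j-f_j)^2\le(2n/m)\int_{I_j}(f-f_j)^2$, and so
\[
\int_{I_j}f^2\le\frac{2m}n\Big(\int fh_j\Big)^2+5\int_{I_j}(f-f_j)^2 .
\]
Moreover,
\[
\sum_j\int_{I_j}(f-f_j)^2=\sum_j\frac n{2m}\iint_{I_j^2}(f(t)-f(u))^2dt\,du\le\omega(f,m/n)^2\le9\omega(f,1/N)^2 .
\]
The part of $[0,1]$ not covered by the $I_j$ contributes at most $3K^4/N$ to $\|f\|_2^2$. Summing these bounds proves (b).
\end{proof}

\begin{lemma}\label{window}
There is a constant $B\ge2$ such that, with probability tending to one, for all $\sigma\in\X$,
\[
\int_{\mathcal A^c}L_n(\sigma,a)\Lambda(da)\le\int_{\mathcal A}L_n(\sigma,a)\Lambda(da).
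\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{hw} with $A=G^{-1}$ and with $A=I$. With probability tending to one, $Z^\top G^{-1}Z\le Cn$ and $|Z|^2\ge cn\ell^2$. For all $a\ge0$ we have $(\kappa^2\wedge1)G_a\le\Gamma_\theta\le(K^2\vee1)G_a$. With $x=(1+a)/\ell^2$, it follows that
\[
2\log\frac{L_n(\sigma,a_0)}{L_n(\sigma,a)}\ge\sum_k\log\frac{1+at_k}{1+a_0t_k}+\frac{cn}x-Cn,
\]
where the constants do not involve $B$. If $x>1$, all the ratios in the sum are at least one. Those with $t_k\ge1$, which are at least half of them, are at least $x$. If $x<1$, all the ratios are at least $x/4$. So for large $B$ we have $L_n(\sigma,a)\le e^{-n}L_n(\sigma,a_0)$ whenever $a\notin\mathcal A$.

If $a\in[a_0,a_0+n^{-1/2}]\subset\mathcal A$, then $\Gamma_{(\sigma,a_0)}\le\Gamma_{(\sigma,a)}\le(1+4\kappa^{-2}n^{-1/2})\Gamma_{(\sigma,a_0)}$. The integral over $\mathcal A$ is therefore at least $n^{-q}e^{-2\sqrt n/\kappa^2}L_n(\sigma,a_0)$, which exceeds $e^{-n}L_n(\sigma,a_0)$ for large $n$.
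\end{proof}

\begin{lemma}\label{llr}
There are constants $c_1,C_1$ such that the following holds for all $s\in\X$ and $\varepsilon>0$.
\begin{enumerate}[(a)]
\item On the event $\{\|\sigma_0-s\|_2\le2\varepsilon\}$, for all $\theta\in\Theta$,
\[
Q_\theta-Cd_\theta^2-CN\varepsilon^2\le\log R_s(\theta)\le Q_\theta-c_1d_\theta^2+CN\varepsilon^2 .
\]
\item If $N\varepsilon^2\ge\log n$ and $\Pi(\|\sigma-s\|_2\le\varepsilon)\ge e^{-N\varepsilon^2}$, then
\[
\PP\Big(\|\sigma_0-s\|_2\le2\varepsilon,\ \int R_s\,d\pi<e^{-C_1N\varepsilon^2}\Big)\le e^{-3N\varepsilon^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x_k$ be the eigenvalues of $\Gamma_\theta^{-1/2}\Gamma_{\theta_0}\Gamma_\theta^{-1/2}$, and let $\mathcal K(\theta)=\frac12\sum_k(x_k-1-\log x_k)$. This is the Kullback--Leibler divergence between $P_{\theta_0}$ and $P_\theta$. The $x_k$ lie in $[c,C]$, so
\begin{equation}\label{kl}
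c\,d(\theta,\theta_0)^2\le\mathcal K(\theta)\le Cd(\theta,\theta_0)^2 .
\end{equation}
Directly from \eqref{lik}, $\log R_s(\theta)=Q_\theta-\mathcal K(\theta)+\mathcal K(\theta_s)$. On the given event, $d(\theta_s,\theta_0)^2\le CN\varepsilon^2$ by Lemma \ref{geom}(a). Now use the triangle inequality for $d$.

(b) The set $\Theta_1=\{\|\sigma-s\|_2\le\varepsilon\}\times[a_0,a_0+n^{-1/2}]$ has $\pi(\Theta_1)\ge e^{-(1+q)N\varepsilon^2}$, and $d_\theta^2\le CN\varepsilon^2$ on it. The $\pi$-average of $Q_\theta$ over $\Theta_1$ equals $Q(A)$ for a deterministic matrix $A$. By \eqref{inv}, $\|\widehat A\|_F^2\le CN\varepsilon^2$ and $\|\widehat A\|\le C$. On the event in (a), Jensen's inequality gives $\log\int R_s\,d\pi\ge Q(A)-CN\varepsilon^2$. Apply Lemma \ref{hw} with $x$ a large multiple of $N\varepsilon^2$.
\end{proof}

\begin{lemma}\label{test}
There is a constant $c_3$ with the following property. For $s\in\X$ and $\varepsilon\in(0,1)$, there are Borel sets $\Omega_n\subset\mathbb R^n$ such that $P_{\theta_s}(\Omega_n)\to1$ and, for large $n$, $P_\theta(\Omega_n)\le2e^{-c_3\varepsilon^2N}$ for all $\theta\in\Theta$ with $\Delta(\sigma,s)>\varepsilon$.
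\end{lemma}

\begin{proof}
For $t\in[0,1]$ put
\[
A^0_t=\frac1m\sum_{0\le j\le nt-m}w_jw_j^\top,\qquad A_t=A_t^0+\frac{\tr(A_t^0T)}{2n-2}(2I-T).
\]
Then $\tr(A_tT)=0$, and $A_t$ has the same diagonal as $A_t^0$. The $i$th diagonal entry of $mA_t^0$ lies in $[0,1]$. It equals one for $m\le i\le nt-m$, and zero for $i>nt$. Therefore
\begin{equation}\label{mean}
\Big|\tr(A_t\Gamma_\theta)-\frac nm\int_0^t\sigma^2\Big|\le C .
\end{equation}

Group the indices $j$ by their residue modulo $m$. By \eqref{w}, $G^{1/2}A_t^0G^{1/2}$ is an average of $m$ matrices, each of rank at most $N$ and operator norm at most $C$. The coefficient of $2I-T$ in $A_t$ is at most $CN/(n\ell^2)$, so that term contributes at most $CN/n$ to $\|\widehat A_t\|$ and at most $CN/\sqrt n$ to $\|\widehat A_t\|_F$. Hence $\|\widehat A_t\|\le C$ and $\|\widehat A_t\|_F^2\le CN$.

Lemma \ref{hw} applies under $P_\theta$ with $G_a$ in place of $G$, and these two matrices are comparable on $\Theta$. Thus
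\[
P_\theta\left(|Z^\top A_tZ-\tr(A_t\Gamma_\theta)|>\varepsilon n/(8m)\right)\le2e^{-c_3\varepsilon^2N}.
\]
Let $\Omega_n$ be the set where $|Z^\top A_tZ-\tr(A_t\Gamma_{\theta_s})|\le\varepsilon n/(8m)$ for all $t$ in a fixed finite grid of mesh at most $\varepsilon/(2K^2)$. If $\Delta(\sigma,s)>\varepsilon$, then $|\int_0^t(\sigma^2-s^2)|>\varepsilon/2$ at some grid point. Both claims now follow from \eqref{mean} and the last display.
\end{proof}

\begin{lemma}\label{couple}
Let $\widetilde\sigma$ be progressively measurable with values in $[\kappa,K]$, and suppose that $\E\|\widetilde\sigma-\sigma_0\|_2^2\le\delta^2\le1$. Let $\widetilde Z=\widetilde U+\nu$ be the data formed from $\int\widetilde\sigma\,dW$, and let $\widetilde L_n$ be \eqref{lik} evaluated at $\widetilde Z$. Then
\[
\E\sup_{\theta\in\Theta}|\log L_n(\theta)-\log\widetilde L_n(\theta)|\le C\delta N .
\]
\end{lemma}

\begin{proof}
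Put $V=U-\widetilde U$ and $\epsilon=(V^\top G^{-1}V)^{1/2}$. Martingale differences are uncorrelated, so Lemma \ref{geom}(a) gives $\E\epsilon^2\le C\delta^2N$ and $\E\widetilde U^\top G^{-1}\widetilde U\le CN$. The covariance of $\nu$ is $a_0T\le G$, so $\E|G^{-1}\nu|^2\le\tr G^{-1}\le CN$.

Since $\Gamma_\theta^{-1}-G_a^{-1}=\Gamma_\theta^{-1}(I-H(\sigma^2))G_a^{-1}$, the difference $\log\widetilde L_n(\theta)-\log L_n(\theta)$ equals
\[
\tfrac12V^\top\Gamma_\theta^{-1}V+V^\top\Gamma_\theta^{-1}\widetilde U+(\Gamma_\theta^{-1}V)^\top(I-H(\sigma^2))G_a^{-1}\nu+V^\top G_a^{-1}\nu .
\]
Uniformly on $\Theta$, the first three terms are bounded in absolute value by $C\epsilon^2$, $C\epsilon(\widetilde U^\top G^{-1}\widetilde U)^{1/2}$ and $C\epsilon|G^{-1}\nu|$. For the third we use $\Gamma_\theta^{-2}\le\kappa^{-2}\Gamma_\theta^{-1}$ and the fact that $G_a$ and $G$ commute. Each of these bounds has expectation at most $C\delta N$.

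Call the last term $\psi(a)$, so that $\psi'(a)=-V^\top G_a^{-1}TG_a^{-1}\nu$. As $\nu$ is independent of $\mathcal F_1$, for $a\in\mathcal A$ we have
\[
\E(\psi(a)^2\mid\mathcal F_1)\le C\epsilon^2,\qquad\E(\psi'(a)^2\mid\mathcal F_1)\le C\epsilon^2/\ell^4 .
\]
The interval $\mathcal A$ has length at most $B\ell^2$. Therefore
\[
\E\sup_{\mathcal A}|\psi|\le\E|\psi(a_0)|+\int_{\mathcal A}\E|\psi'(a)|\,da\le C\delta\sqrt N .\qedhere
\]
\end{proof}

\end{document}
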